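\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\ic}{IC}
\newcommand{\E}{\mathbb E}
\newcommand{\bR}{\boldsymbol R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Decoupling Gaussian Autoregressions: Least Squares without Burn-in and Tensor Likelihood Estimation near the Boundedness Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
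Tensor autoregressive models are fitted over unbounded, nonconvex parameter sets, often to series shorter than their dimension. We show that the innovations of any Gaussian vector autoregression split exactly into pieces that are independent of the regressors along arithmetic progressions of times. Fixed-design Gaussian width bounds therefore carry over to autoregressions, for every class of predictors and every sample size. The price is a memory constant $\tau$, which is bounded for uniformly stable dynamics and logarithmic for power-bounded dynamics. This gives parametric in-sample rates for least squares over any polynomially parametrized class. We then develop a high dimensional likelihood theory for the tensor model with separable Gaussian errors. With mode sizes $d_1\ge\cdots\ge d_K$, their product $d$, and $R\le d_2$ multi-linear terms, the likelihood becomes bounded when the length $T$ of the series reaches order $T_*=Rd_1^2d_2/d$, for a fixed number of modes and lags. Once $T\gtrsim\tau^2T_*$, unconstrained likelihood maximization has in-sample Kullback--Leibler error $O(\tau^2Rd_1^2/T)$. For stable stationary series it recovers the coefficients at the minimax rate when $T\gtrsim Rd_1$, and already when $T\gtrsim T_*$ in the well-conditioned one-term model of order one. We also prove consistent selection of the order and the number of terms, for such series, under a penalty and signal condition that allows $d_1\ll T\ll d$.
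\end{abstract}

\section{Introduction}

Many panels of time series are indexed by several classifications at once, so that each observation is a tensor. Li and Xiao (2021) proposed the tensor autoregressive model (TenAR) for such data, building on Hoff (2015) and Chen, Xiao and Yang (2021). Each coefficient matrix is a sum of a few Kronecker products. For tensors with $d=d_1\cdots d_K$ entries, one term costs about $\sum_kd_k^2$ parameters, against $d^2$ for an unrestricted lag. They introduced a least squares estimator (LSE) and a maximum likelihood estimator (MLE) under a separable error covariance, and found the MLE much more accurate in simulations with such a covariance.

Their high dimensional theory leaves out the MLE. For the LSE and the information criterion it requires $d\log d\ll T$, and the rate is that of an unrestricted vector autoregression (VAR). Going further is difficult because the parameter set is unbounded and nonconvex. With several terms and $K\ge3$ it need not even be closed (de Silva and Lim, 2008). In a short series, a very large coefficient can also produce very small fitted values. For least squares with a fixed design these features are harmless, since only the set of fitted values matters. In an autoregression that set depends on the errors.

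There is a large literature on this dependence. Basu and Michailidis (2015) treat sparse stable VARs, Simchowitz et al.\ (2018) marginally stable ones, Tyagi and Efimov (2023) convex constraints, and Ziemann and Tu (2022) hypercontractive classes. Xu et al.\ (2026) study penalized least squares for matrix autoregressions over bounded sets, under restricted strong convexity. These papers bound parameter or out-of-sample errors. They need a minimum sample size, or burn-in, or a direct assumption that the design is well behaved on the class. Self-normalized martingale bounds (Abbasi-Yadkori et al., 2011) need no burn-in, but they are built for linear spaces.

Separable likelihoods are well understood for independent observations. Drton, Kuriki and Hoff (2021), Derksen and Makam (2021) and Derksen, Makam and Walter (2022) found their existence thresholds. Franks et al.\ (2026) proved error bounds free of condition numbers, and He and Cheng (2026) obtained such bounds from $T\gtrsim d_1^2/d$, where $d_1$ is the largest mode size. These error bounds rest on geodesic convexity in the covariance, which does not cover joint estimation with multi-linear coefficients.

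This paper has three parts.

First, we prove an exact decoupling theorem for every Gaussian VAR (Theorem~\ref{decouple}). It reduces the noise term of an autoregression to those of fixed-design regressions, at the price of an explicit memory constant $\tau$. As a consequence, least squares over a polynomial family of bounded degree with $m$ parameters has in-sample error $O(\tau^2m/T)$ times the largest error variance, at every $T$. No compactness, identifiability or restricted eigenvalue condition is used. This covers the low rank, sparse and seasonal TenAR models that Li and Xiao raise in their conclusion.

Second, we analyze the unconstrained TenAR likelihood. For fixed $K$ and $p$, and at most $d_2$ terms per lag, its boundedness threshold is of order $T_*=Rd_1^2d_2/d$, where $R$ is the total number of terms (Theorem~\ref{threshold}). The autoregressive terms thus multiply the sample size $d_1^2/d$ of the independent case by $Rd_2$. When $T\gtrsim\tau^2T_*$, the fitted conditional distributions have error $O(\tau^2Rd_1^2/T)$, with no stationarity assumption and no bound on the condition number of the covariance (Theorem~\ref{kl}). Under stability and stationarity the coefficients are recovered at the minimax rate. This holds from $T\gtrsim Rd_1$ in general, and from $T\gtrsim T_*$ for the well-conditioned one-term TenAR(1) model (Theorem~\ref{coef} and Proposition~\ref{lower}).

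Third, for stable stationary series we show that the likelihood version of Li and Xiao's criterion $\ic_2$ selects the order and the numbers of terms consistently. It needs $d_1\log T\ll T$ and a signal slightly above the estimation error (Theorem~\ref{select}).

Section~\ref{sec:model} sets up the model and the memory constant. Section~\ref{sec:est} defines the estimators and gives the threshold. Section~\ref{sec:rates} contains the decoupling theorem and the rates, and Section~\ref{sec:select} treats model selection. The proofs are in the Appendix.

\section{Autoregressive Models for Tensor-Valued Time Series}\label{sec:model}

\subsection{Notations}

We write $\|\cdot\|_F$ and $\|\cdot\|_s$ for the Frobenius and spectral norms, $\preceq$ for the positive semidefinite order, and $[n]=\{1,\dots,n\}$. For sequences of vectors $y=(y_t)_{t\in[T]}$ we put $\langle y,\tilde y\rangle=\sum_ty_t'\tilde y_t$, $\|y\|^2=\langle y,y\rangle$ and $Hy=(Hy_t)_{t\in[T]}$.

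Tensors have $K\ge2$ modes, ordered so that $d_1\ge\cdots\ge d_K\ge2$, and $d=\prod_kd_k$. The mode-$k$ matricization of $\cX_t$ is the $d_k\times(d/d_k)$ matrix $X_{t(k)}$. If $S=S_K\otimes\cdots\otimes S_1$, then $S_{-k}$ is the same product without $S_k$.

\subsection{Tensor autoregressive models}

We observe $x_t=\vect(\cX_t)$ for $1-p\le t\le T$, so $T$ counts the transitions. With $z_t=(x_{t-1}',\dots,x_{t-p}')'$ and $\Phi=(\Phi_1,\dots,\Phi_p)$, the VAR($p$) model is
\begin{equation}\label{var}
x_t=\Phi z_t+e_t,\qquad t\ge1.
\end{equation}
All probabilistic statements use the following assumption.

\begin{assumption}\label{gauss}
The $e_t$ are IID $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and are independent of $z_1$.
\end{assumption}

Given K-ranks $\bR=(R_1,\dots,R_p)$ with $R=\sum_iR_i\ge1$, the TenAR($p$) class $\cM(\bR)$ consists of all $\Phi$ with
\[
\Phi_i=\sum_{r=1}^{R_i}A_K^{(ir)}\otimes\cdots\otimes A_1^{(ir)},\qquad A_k^{(ir)}\in\mathbb R^{d_k\times d_k}.
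\]
The factors are unrestricted. They may vanish, so over-specified models are included. We write $\cS$ for the set of separable covariances $S_K\otimes\cdots\otimes S_1$ with positive definite factors.

\subsection{The memory constant}

Let $F$ be the companion matrix of \eqref{var} and $J=(I_d,0,\dots,0)'$, so that $z_{t+1}=Fz_t+Je_t$. The $q$-step forecast error of the state has covariance $\Gamma_q=\sum_{j=0}^{q-1}F^jJ\Sigma J'(F^j)'$.

\begin{definition}
Let $\mu_q\in[0,1]$ be the least number such that $F^{q-1}J\Sigma J'(F^{q-1})'\preceq\mu_q\Gamma_q$. With $\mathbb D=\{1,2,4,\dots\}\cap[T]$, put
\[
\tau=\sum_{q\in\mathbb D}\sqrt{2q\mu_q},\qquad\bar\tau=\sum_{q\in\mathbb D}2q\sqrt{\mu_q}.
\]
\end{definition}

Thus $\mu_q$ is the largest share of a $q$-step forecast error variance that is due to the earliest shock. It is unchanged by an invertible linear transformation of the series. For a random walk, $\mu_q=1/q$.

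Let $\bar F$ be the companion matrix of the standardized coefficients $\bar\Phi_i=\Sigma^{-1/2}\Phi_i\Sigma^{1/2}$.

\begin{proposition}\label{memory}
Always $\sqrt2\le\tau\le5\sqrt T$. Suppose that, for some $B\ge1$ and $0<\rho\le1$,
\begin{equation}\label{power}
\|\bar F^j\|_s\le B\rho^j\quad\text{for all }j\ge0.
\end{equation}
Then $\tau\le Cp^{3/2}B^2\log\big(2\min\{T,(1-\rho)^{-1}\}\big)$ with $C$ absolute. If $\rho<1$, then $\bar\tau$ is also bounded in terms of $p,B,\rho$.
\end{proposition}

The case $\rho=1$ allows unit roots. Some results use the following stronger condition.

\begin{assumption}\label{stable}
Condition \eqref{power} holds with $\rho<1$, and the series is stationary.
\end{assumption}

\section{Estimation}\label{sec:est}

\subsection{Least squares and likelihood}

The LSE minimizes $\|x-\Psi z\|^2$ over a class of coefficients $\Psi$. Up to a constant, the conditional log likelihood is
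\[
\ell(\Psi,S)=-\frac T2\log\det S-\frac12\|S^{-1/2}(x-\Psi z)\|^2,\qquad(\Psi,S)\in\cM(\bR)\times\cS.
\]
Let $\hat X_{t(k)}$ and $\hat E_{t(k)}$ be the matricizations of the fitted value $\Psi z_t$ and the residual $x_t-\Psi z_t$. We use the gradient conditions
\begin{equation}\label{grad}
S_k=\frac{d_k}{Td}\sum_t\hat E_{t(k)}S_{-k}^{-1}\hat E_{t(k)}'\quad(k\in[K]),\qquad\sum_t\hat E_{t(1)}S_{-1}^{-1}\hat X_{t(1)}'=0.
\end{equation}
The first set comes from varying $S_k$. The last comes from replacing every $A_1^{(ir)}$ by $MA_1^{(ir)}$ and differentiating at $M=I$. They hold at every maximizer, and at every fixed point of the alternating likelihood algorithm of Li and Xiao (2021).

Since $\cM(\bR)$ need not be closed, a finite supremum need not be attained. We therefore make the following definition.

\begin{definition}
An \emph{approximate MLE} is a point $(\tilde\Phi,\tilde\Sigma)\in\cM(\bR)\times\cS$ that satisfies \eqref{grad} and $\ell(\tilde\Phi,\tilde\Sigma)\ge\sup\ell-1$.
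\end{definition}

Every exact MLE is an approximate MLE.

\subsection{Boundedness of the likelihood}

Put
\[
T_*=Rd_1^2d_2/d.
\]

\begin{theorem}\label{threshold}
The following hold for Lebesgue almost every data set.
\begin{enumerate}
\item[(i)] If $\max_iR_i\le d_2$ and $1\le T\le T_*$, then $\ell$ is unbounded above.
\item[(ii)] If $T>(2K)^K(p+1)T_*$, then $\ell$ is bounded above and an approximate MLE exists.
\end{enumerate}
\end{theorem}

In case (i), the mode-1 coefficients can interpolate one mode-2 slice of the series, and the variance of that slice can then be sent to zero. When all modes have size $n$, we have $T_*=Rn^{3-K}$. For fixed $p$ and $R$, the threshold grows with $n$ for matrices and stays bounded for three-way tensors. For $K\ge4$ and large $n$, one transition is enough.

\section{Convergence Rates under High Dimensionality}\label{sec:rates}

\subsection{Decoupling}

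This subsection concerns any model \eqref{var}, with or without tensor structure. Let $\eps_t=\Sigma^{-1/2}e_t$. Let $\cF$ be a class of measurable maps $\mathbb R^{pd}\to\mathbb R^d$. To make suprema measurable, assume that its members are pointwise limits of sequences from a fixed countable subclass. Every class of linear maps has this property.

Two standard measures of the fixed-design complexity of $\cF$ are
\[
w(\cF)=\sup\E\sup_{f\in\cF}\frac{|\sum_jg_j'f(a_j)|}{(\sum_j\|f(a_j)\|^2)^{1/2}},\qquad
\cG(\sigma)=\sup\E\sup_{f\in\cF}\sum_j\big\{\sigma g_j'f(a_j)-\|f(a_j)\|^2\big\}.
\]
Here the $g_j$ are IID $\mathcal N(0,I_d)$ and $0/0=0$. The outer suprema run over deterministic designs $a_1,\dots,a_n$ with $n\le T$. The second quantity is a Gaussian form of the offset complexity of Liang, Rakhlin and Sridharan (2015). Write $f(z)=(f(z_t))_{t\in[T]}$.

\begin{theorem}\label{decouple}
Under Assumption~\ref{gauss}, the following hold for every $\Phi$ and every $T\ge1$.
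\begin{enumerate}
\item[(i)] There is a decomposition $\eps_t=\sum_{q\in\mathbb D}\xi_t^{(q)}$ with this property. For each $q$ and each residue class $\mathcal I\subset[T]$ modulo $2q$, the vector $(\xi_t^{(q)})_{t\in\mathcal I}$ is centered Gaussian with covariance $\preceq\mu_qI$, and is independent of $(z_t)_{t\in\mathcal I}$.
\item[(ii)] For $u>0$, with probability at least $1-2e^{-u}$,
\[
|\langle\eps,f(z)\rangle|\le\tau\{w(\cF)+2\sqrt u\}\,\|f(z)\|\quad\text{for all }f\in\cF.
\]
\item[(iii)] If $0\in\cF$ and $\sigma>0$, then $\E\sup_{f\in\cF}\{\sigma\langle\eps,f(z)\rangle-\|f(z)\|^2\}\le\cG(\bar\tau\sigma)$.
\end{enumerate}
\end{theorem}

The independence in (i) includes the \emph{future} regressors in the class. Unlike blocking for mixing sequences (Yu, 1994), the decomposition has no coupling error. For a random walk it is the Haar expansion behind L\'evy's construction of Brownian motion. Dyadic sums of conditional expectations also appear in the maximal inequality of Peligrad and Utev (2005). An asymptotic comparison of scalar nonparametric autoregression with regression was given by Grama and Neumann (2006).

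\subsection{Rates for the LSE}

\begin{corollary}\label{lse}
Let Assumption~\ref{gauss} hold. Let $\mathcal A$ be the union of the images of $L$ polynomial maps $\mathbb R^m\to\mathbb R^{d\times pd}$ of degree at most $D$, where $m,D\ge1$. With probability at least $1-2e^{-u}$, all $\hat\Phi,\Psi\in\mathcal A$ with $\|x-\hat\Phi z\|\le\|x-\Psi z\|$ satisfy
\[
\|(\hat\Phi-\Phi)z\|\le\|(\Psi-\Phi)z\|+C\tau\sqrt{\|\Sigma\|_s\{m\log(2D)+\log L+u\}},
\]
where $C$ is absolute. The true $\Phi$ need not belong to $\mathcal A$.
\end{corollary}

For $\cM(\bR)$ we take $m=R\sum_kd_k^2$, $D=K$ and $L=1$. If all factors have rank at most $r$, then $m=2Rr\sum_kd_k$ and $D=2K$. If the factors have $s$ nonzero entries in total, then $m=s$ and $\log L\le s\log(R\sum_kd_k^2)$. A product of a regular and a seasonal TenAR polynomial has $D=2K$, with $p$ the degree of the product.

Part (iii) of the theorem applies to classes with no algebraic structure. Suppose that $\Sigma=\sigma^2I$, that $\mathcal A$ is any set containing $\Phi$, and that $\cF=\{a\mapsto(\Psi-\Phi)a:\Psi\in\mathcal A\}$. An LSE has $\|(\hat\Phi-\Phi)z\|^2\le2\sigma\langle\eps,(\hat\Phi-\Phi)z\rangle$, and hence $\E\|(\hat\Phi-\Phi)z\|^2\le\cG(4\bar\tau\sigma)$. This is the usual fixed-design bound at noise level $\bar\tau\sigma$.

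\subsection{Rates for the MLE}

We measure the fit by the average Kullback--Leibler divergence between the true and fitted conditional distributions:
\[
\KL(\Psi,S)=\frac1T\sum_{t=1}^TD_{\rm KL}\big(\mathcal N(\Phi z_t,\Sigma)\,\big\|\,\mathcal N(\Psi z_t,S)\big).
\]

\begin{theorem}\label{kl}
Let Assumption~\ref{gauss} hold with $\Phi\in\cM(\bR)$ and $\Sigma\in\cS$. There is a constant $C$, depending only on $K$, such that the following holds whenever $\nu\ge1$ and $T\ge C\nu\tau^2T_*$. With probability at least $1-e^{-\nu d_1}$, an approximate MLE exists, and every approximate MLE satisfies
\[
\KL(\tilde\Phi,\tilde\Sigma)+\|\Sigma^{1/2}\tilde\Sigma^{-1}\Sigma^{1/2}-I\|_F^2\le C\nu\tau^2\,\frac{Rd_1^2}{T}.
\]
\end{theorem}

When $\tau$ is bounded and $\max_iR_i\le d_2$, only a constant factor in $T$ separates an unbounded likelihood from a parametric error bound. Also, since $\tau^2\le25T$, the sample size condition holds for every $T$ and every $\Phi$ once $25C\nu T_*\le1$. This covers explosive dynamics for large balanced tensors with $K\ge4$ and fixed $R$. The bound is then $O(Rd_1^2)$ for a distribution of dimension $d\gg Rd_1^2$.

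\begin{theorem}\label{coef}
Let Assumptions~\ref{gauss} and~\ref{stable} hold with $\Phi\in\cM(\bR)$ and $\Sigma\in\cS$. There is a constant $C=C(K,p,B,\rho)$ with the following property. Let $\nu\ge1$, and suppose that either
\begin{enumerate}
\item[(a)] $T\ge C\nu Rd_1$, or
\item[(b)] $p=R=1$, $\|\bar\Phi_1^{-1}\|_s\le B$ and $T\ge C\nu T_*$.
\end{enumerate}
With probability at least $1-e^{-\nu d_1}$, an approximate MLE exists, and every approximate MLE satisfies
\[
\sum_{i=1}^p\|\Sigma^{-1/2}(\tilde\Phi_i-\Phi_i)\Sigma^{1/2}\|_F^2\le C\nu\,\frac{Rd_1^2}T.
\]
In case (b), an exact MLE exists on the same event.
\end{theorem}

The proofs of the two error bounds use only \eqref{grad} and $\ell(\tilde\Phi,\tilde\Sigma)\ge\ell(\Phi,\Sigma)-1$. They therefore cover every fixed point of the alternating algorithm whose likelihood is at least that of the truth. The rate in Theorem~\ref{coef} cannot be improved, even when $\Sigma$ is known.

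\begin{proposition}\label{lower}
Let $\Sigma=I$, $R\le d_2$ and $T\ge T_*$. There is $c=c(p)>0$ such that, for every estimator $\check\Phi$, some $\Phi\in\cM(\bR)$ has
\[
P_\Phi\big(\|\check\Phi-\Phi\|_F^2\ge cRd_1^2/T\big)\ge c.
\]
The series can be taken to satisfy Assumptions~\ref{gauss} and~\ref{stable} with $B=8\sqrt p$ and $\rho=2^{-1/p}$, and with $\|\Phi_1^{-1}\|_s\le8$ if $p=1$.
\end{proposition}

\section{Determining Autoregressive Orders and Terms}\label{sec:select}

Now let $p$ be the largest order considered and $R_{\max}$ the largest K-rank. The true K-ranks $R_i\le R_{\max}$ may be zero, so selecting them also selects the order. For $\tilde\bR\in\{0,\dots,R_{\max}\}^p$ define
\[
\ic(\tilde\bR)=-\frac1{dT}\sup_{\cM(\tilde\bR)\times\cS}\ell+g\sum_i\tilde R_i.
\]
With scalar covariances in place of $\cS$, this is the criterion of Li and Xiao (2021), up to an additive constant. Their joint procedure minimizes over $\tilde\bR$. Their separate procedure minimizes over one $\tilde R_i$ at a time, with the others set to $R_{\max}$.

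Let $\vartheta$ be the smallest Frobenius distance from $\bar\Phi_i$ to the set of sums of $R_i-1$ Kronecker products, over all $i$ with $R_i\ge1$.

\begin{theorem}\label{select}
Let Assumptions~\ref{gauss} and~\ref{stable} hold with $\Phi\in\cM(\bR)$ and $\Sigma\in\cS$. Keep $K,p,R_{\max},B,\rho$ fixed, and let $T\to\infty$ with
\[
\frac{d_1}T\to0,\qquad\frac{dTg}{d_1^2}\to\infty,\qquad\frac{dg}{\min\{\vartheta^2,d/d_2\}}\to0.
\]
Then both procedures select $\bR$ with probability tending to one.
\end{theorem}

The penalty of Li and Xiao's $\ic_2$ is $g=(\sum_kd_k^2-K+1)\log T/(dT)$. It meets these conditions when $d_1\log T\ll T$ and $\vartheta^2\gg d_1^2\log T/T$. By comparison, their theorem for the least squares criterion allows sub-Gaussian errors, but asks for $d\log d\ll T$, for $g\gg d/T$, and for terms whose squared norm is at least of order $d$.

\section{Conclusion}

An exact decomposition of the innovations transfers fixed-design complexity bounds to Gaussian autoregressions. For tensor autoregressions it gives a likelihood theory in which, for bounded $\tau$ and a moderate number of terms, the parametric rate sets in within a constant factor of the boundedness threshold.

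Several questions remain. The decomposition uses normality, and we have not treated other errors. The constants depending on $K$ are not optimized. Outside case (b) of Theorem~\ref{coef}, in the range $T_*\ll T\ll Rd_1$ we control the fitted values and the covariance, but not the coefficients. Finally, we do not prove that the alternating algorithm reaches a point whose likelihood is as large as that of the truth.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Abbasi-Yadkori, Y., P\'al, D. and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{NeurIPS}.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. \emph{Ann. Statist.} 43.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

Chen, R., Xiao, H. and Yang, D. (2021). Autoregressive models for matrix-valued time series. \emph{J. Econometrics} 222.

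de Silva, V. and Lim, L.-H. (2008). Tensor rank and the ill-posedness of the best low-rank approximation problem. \emph{SIAM J. Matrix Anal. Appl.} 30.

Derksen, H. and Makam, V. (2021). Maximum likelihood estimation for matrix normal models via quiver representations. \emph{SIAM J. Appl. Algebra Geom.} 5.

Derksen, H., Makam, V. and Walter, M. (2022). Maximum likelihood estimation for tensor normal models via castling transforms. \emph{Forum Math. Sigma} 10.

Dirksen, S. (2015). Tail bounds via generic chaining. \emph{Electron. J. Probab.} 20.

Drton, M., Kuriki, S. and Hoff, P. (2021). Existence and uniqueness of the Kronecker covariance MLE. \emph{Ann. Statist.} 49.

Dudley, R. M. (1978). Central limit theorems for empirical measures. \emph{Ann. Probab.} 6.

Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2026). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. \emph{Ann. Statist.} 54.

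Grama, I. G. and Neumann, M. H. (2006). Asymptotic equivalence of nonparametric autoregression and nonparametric regression. \emph{Ann. Statist.} 34.

He, H. and Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

Hoff, P. D. (2015). Multilinear tensor regression for longitudinal relational data. \emph{Ann. Appl. Stat.} 9.

Li, Z. and Xiao, H. (2021). Multi-linear tensor autoregressive models. arXiv:2110.00928.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}.

Peligrad, M. and Utev, S. (2005). A new maximal inequality and invariance principle for stationary sequences. \emph{Ann. Probab.} 33.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. \emph{COLT}.

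Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Tyagi, H. and Efimov, D. (2023). Learning linear dynamical systems under convex constraints. arXiv:2303.15121.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133.

Xu, Y., Sarkar, P., Khare, K. and Michailidis, G. (2026). High-dimensional matrix autoregressions: a unified framework for structured regularization. arXiv:2612.32171.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22.

Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.

Ziemann, I. and Tu, S. (2022). Learning with little mixing. arXiv:2206.08269.
\par}

\appendix

\section{Some Notations and Basics}

The letters $c,C$ denote positive constants that may change from line to line. They depend only on the quantities allowed in the statement being proved.

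\subsection{Polynomial families}

The first lemma combines the random separation argument of Dudley (1978) with a theorem of Warren (1968). That theorem says that $N\ge m$ real polynomials of degree at most $D$ in $m$ variables take at most $(4eDN/m)^m$ sign patterns in $\{\pm1\}^N$. Related covering bounds are in Zhang and Kileel (2023).

\begin{lemma}\label{entropy}
Let $V$ be the image of a polynomial map $\mathbb R^m\to\mathbb R^n$ of degree at most $D$, and let $0<\delta\le1$. The set $\{v/\|v\|:v\in V\setminus\{0\}\}$ is covered by $(2D/\delta)^{Cm}$ balls of radius $\delta$. The set $\{v\in V:\|v\|\le r\}$ is covered by $(2D/\delta)^{Cm}$ balls of radius $\delta r$. For a standard Gaussian vector $g$,
\[
\E\sup_{v\in V}|g'v|/\|v\|\le C\sqrt{m\log(2D)}.
\]
The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Take $M\ge2$ normalized points at mutual distances at least $\delta$. Draw $N=\max\{m,\lceil(2\pi/\delta)\log M\rceil\}$ independent uniform hyperplanes through the origin. A given pair of points is separated by none of them with probability at most $(1-\delta/\pi)^N\le M^{-2}$. So some choice of hyperplanes gives $M$ distinct strict sign patterns.

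By Warren's theorem, $y=m^{-1}\log M$ satisfies $y\le\log\{4eD(1+2\pi y/\delta)\}$. Hence $y\le C\log(2D/\delta)$, which is the first claim. Discretizing the length gives the second, and Dudley's entropy integral gives the third.
\end{proof}

Consequently, suppose that $\cF$ consists of linear maps whose matrices lie in the image of such a polynomial map. For a fixed design the fitted values are again polynomial in the parameters, so
\begin{equation}\label{width}
w(\cF)\le C\sqrt{m\log(2D)}.
\end{equation}

\begin{lemma}\label{quad}
Let $y=(y_t)_{t\in[T]}$ be centered and jointly Gaussian, with joint covariance of spectral norm at most $\kappa$. Put $Z(H)=\langle y,Hy\rangle-\E\langle y,Hy\rangle$. Let $\cH$ be a set of symmetric matrices with $\|H\|_s\le b$, contained in the image of a polynomial map of degree at most $D$ in $m$ variables. Suppose that $\cH$ is covered by $(2/\delta)^{am}$ spectral norm balls of radius $\delta b$, for every $0<\delta\le1$. Then for $\alpha>0$ and $\nu\ge1$, with probability at least $1-4e^{-\nu m}$,
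\[
|Z(H)|\le\alpha T\|H\|_F^2+C\nu m\quad\text{for all }H\in\cH,
\]
where $C=C(\kappa,D,a,b,\alpha)$.
\end{lemma}

\begin{proof}
The map $Z$ is linear. Bernstein's inequality for Gaussian quadratic forms gives
\[
P\big\{|Z(H)|>C\kappa(\sqrt{Tu}\,\|H\|_F+u\|H\|_s)\big\}\le2e^{-u}.
\]
We use chaining for mixed tails (Dirksen, 2015, Theorem 3.5) in the following form. Suppose that a process vanishes at one point, and that its increments exceed $\sqrt u\,\varrho_2+u\varrho_1$ with probability at most $2e^{-u}$, for two metrics with covering numbers $N_2,N_1$. Then for $u\ge1$, with probability at least $1-2e^{-u}$, its absolute supremum is at most a constant times
\[
\int_0^\infty\sqrt{\log N_2(s)}\,ds+\int_0^\infty\log N_1(s)\,ds+\sqrt u\,\mathrm{diam}_{\varrho_2}+u\,\mathrm{diam}_{\varrho_1}.
\]
On $\{0\}\cup\{H\in\cH:\|H\|_F\le r\}$, Lemma~\ref{entropy} and the covering hypothesis bound this by $C\{r\sqrt{T(m+u)}+m+u\}$.

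For $j\ge0$ take $r_j^2=4^j\nu m/T$ and $u_j=2^j\nu m$. The bound becomes $C8^{j/2}\nu m\le(\alpha4^{j-1}+C')\nu m$, and the failure probabilities sum to at most $4e^{-\nu m}$. Given $H$, use the least $j$ with $\|H\|_F\le r_j$. Then either $j=0$ or $4^{j-1}\nu m<T\|H\|_F^2$.
\end{proof}

In all applications but one, $H$ is a Lipschitz function of $K$ factors, each a unit vector or a matrix of bounded spectral norm. The covering hypothesis then follows by taking a volumetric net for each factor. In the remaining application $\|H\|_F=1$, and it follows from Lemma~\ref{entropy}. We may always enlarge $m$, and we take $m\ge d_1$.

\subsection{Slices and the separable likelihood}

Let $s_l=\lceil d_l/(2K)\rceil$. A \emph{projection of type $k$} is a product $\Pi=\Pi_K\otimes\cdots\otimes\Pi_1$ of orthogonal projections, where $\Pi_k$ has rank one and $\Pi_l$ has rank $s_l$ for $l\ne k$. Put $m_k=d_k+\sum_{l\ne k}d_l^2$. Then
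\begin{equation}\label{count}
\tr\Pi\ge(2K)^{1-K}\frac d{d_k},\qquad m_k\ge d_1,\qquad Rm_k\le KT_*\frac d{d_k}.
\end{equation}
The last inequality holds because $d_k^2$ and every $d_kd_l^2$ with $l\ne k$ are at most $d_1^2d_2$.

The next lemma is deterministic.

\begin{lemma}\label{coercive}
Suppose that, for some $c_0>0$,
\begin{equation}\label{slice}
\|\Pi(x-\Psi z)\|^2\ge c_0Td/d_k\quad\text{for all }k,\text{ all }\Pi\text{ of type }k,\text{ and all }\Psi\in\cM(\bR).
\end{equation}
\begin{enumerate}
\item[(i)] If $\tilde R_i\le R_i$ for all $i$, then the supremum of $\ell$ over $\cM(\tilde\bR)\times\cS$ is finite, and is approached by points of that set which satisfy \eqref{grad}.
\item[(ii)] There is $b=b(c_0,K)\ge1$ such that every point satisfying \eqref{grad} and $\ell(\Psi,S)\ge-Td$ has $\|S^{-1}\|_s\le b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $W=S^{-1}=\gamma\,W_K\otimes\cdots\otimes W_1$, scaled so that the $s_k$-th largest eigenvalue of each $W_k$ equals one. Let $v=2K\max_k\tr W_k/d_k$, so that $v\ge1$.

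Each $W_l$ dominates a projection of rank $s_l$. Expand the $W_k$ that attains the maximum in its eigenvectors, and apply \eqref{slice} to each. This gives
\[
\frac1{Td}\|W^{1/2}(x-\Psi z)\|^2\ge c_1\gamma v,\qquad c_1=\frac{c_0}{2K}.
\]
Fewer than $d_k/(2K)$ eigenvalues $\omega$ of $W_k$ exceed one, and $\log\omega\le\log v+\omega/v$. Hence $d_k^{-1}\log\det W_k\le(\log v+1)/(2K)$. With $Q=-2\ell/(Td)$, we obtain
\begin{equation}\label{Qbound}
Q\ge\Big\{c_1\gamma v-\frac12\log(\gamma v)\Big\}-\frac12\log\gamma-\frac12\ge c_1\gamma v-\log(\gamma v)-\frac12.
\end{equation}
So $Q$ is bounded below. On a set $\{Q\le Q_0\}$, the second bound keeps $\gamma v$ bounded above, and the first keeps $\gamma$ away from zero. Both bounds depend only on $c_1$ and $Q_0$. Also $\log\det W\ge-dQ_0$. Thus $W$ stays in a compact subset of $\cS$, and the residuals stay bounded.

Fix $\Psi$ and replace every $A_1^{(ir)}$ by $MA_1^{(ir)}$. As $M$ varies, the residuals range over an affine space, which is closed. By the compactness just shown, $\ell$ attains a maximum over $(M,S)$. The maximizer satisfies \eqref{grad}, and this proves (i).

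For (ii), the first equation in \eqref{grad} and \eqref{slice} give $W_k^{-1}\succeq\gamma c_0I$ for every $k$. So $\|W\|_s\le c_0^{-K}\gamma^{1-K}$. Since $Q\le2$, \eqref{Qbound} bounds $\gamma$ from below.
\end{proof}

\section{Proof of the Theorems}

\subsection{Proof of Proposition~\ref{memory}}

The first claim follows from $\mu_1=1$ and $\mu_q\le1$. For the others, standardize so that $\Sigma=I$.

If the series starts from $z_1=0$, then $(e_1,\dots,e_p)$ is recovered from $z_{p+1}$ by an invertible linear map of norm at most $1+\sum_{i<p}\|\Phi_i\|_s\le pB$. Hence $\Gamma_p\succeq(pB)^{-2}I$.

Let $q\ge2p$ and $n=\lfloor q/(2p)\rfloor\ge q/(4p)$. Then
\[
\Gamma_q\succeq\sum_{a=0}^{n-1}F^{ap}\Gamma_p(F^{ap})'\succeq(pB)^{-2}\sum_{a=0}^{n-1}F^{ap}(F^{ap})'.
\]
For these $a$ we have $q-1-ap\ge q/2$, so $F^{q-1}JJ'(F^{q-1})'\preceq B^2\rho^qF^{ap}(F^{ap})'$. Therefore $\mu_q\le4p^3B^4\rho^q/q$. Use $\mu_q\le1$ for $q<2p$, and sum over $q\in\mathbb D$. The bound on $\tau$ follows from $\sum_{q\in\mathbb D}\rho^{q/2}\le C\log(2\min\{T,(1-\rho)^{-1}\})$. The bound on $\bar\tau$ follows from $\sum_q\sqrt q\,\rho^{q/2}<\infty$ for $\rho<1$. \qed

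\subsection{Proof of Theorem~\ref{decouple} and Corollary~\ref{lse}}

\emph{Part (i).} Continue the series beyond time $T$, and define
\[
\eta_t^{(q)}=z_{t+q}-F^qz_t=\sum_{j=0}^{q-1}F^{q-1-j}Je_{t+j},\qquad h_t^{(q)}=\E(\eps_t\mid\eta_t^{(q)}).
\]
These vectors are jointly Gaussian, and $h_t^{(1)}=\eps_t$. With $H=F^{q-1}J\Sigma^{1/2}$, the covariance of $h_t^{(q)}$ is $H'\Gamma_q^+H$, where $\Gamma_q^+$ is the pseudoinverse. It is $\preceq\mu_qI$ because $HH'\preceq\mu_q\Gamma_q$.

Let $q_*=\max\mathbb D$, and put
\[
\xi_t^{(q)}=h_t^{(q)}-h_t^{(2q)}\quad(q<q_*),\qquad\xi_t^{(q_*)}=h_t^{(q_*)}.
\]
These telescope to $\eps_t$. Since $2q_*>T$, a class modulo $2q_*$ contains at most one time $t$. The claim for $q_*$ follows, because $h_t^{(q_*)}$ depends only on innovations from time $t$ on and is thus independent of $z_t$.

Let $q<q_*$. We have $\eta_t^{(2q)}=F^q\eta_t^{(q)}+\eta_{t+q}^{(q)}$, and $\eta_{t+q}^{(q)}$ is independent of $(\eps_t,\eta_t^{(q)})$. So $h_t^{(q)}=\E(\eps_t\mid\eta_t^{(q)},\eta_{t+q}^{(q)})$, and the tower property gives
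\[
h_t^{(2q)}=\E\big(h_t^{(q)}\mid\eta_t^{(2q)}\big).
\]
Thus $\xi_t^{(q)}$ is the residual from regressing $h_t^{(q)}$ on $\eta_t^{(2q)}$. By normality it is independent of $\eta_t^{(2q)}$, and its covariance is $\preceq\mu_qI$.

Now let $\mathcal I$ be a class modulo $2q$, with least element $t_0$. The pairs $(\xi_t^{(q)},\eta_t^{(2q)})$, $t\in\mathcal I$, depend on the disjoint blocks $e_t,\dots,e_{t+2q-1}$. They are therefore independent of one another and of $z_{t_0}$. By the recursion $z_{t+2q}=F^{2q}z_t+\eta_t^{(2q)}$, the regressors $(z_t)_{t\in\mathcal I}$ are functions of $z_{t_0}$ and $(\eta_t^{(2q)})_{t\in\mathcal I}$. This proves (i).

In the next two parts we discard the levels with $\mu_q=0$, where $\xi^{(q)}$ vanishes. A centered Gaussian vector with covariance $\preceq\mu I$ becomes $\mathcal N(0,\mu I)$ after an independent centered Gaussian vector is added. By Jensen's inequality, this replacement cannot decrease the mean of a convex function.

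\emph{Part (ii).} For each $q$ and each of its $2q$ residue classes, some possibly empty, let
\[
Y_{q,\mathcal I}=\mu_q^{-1/2}\sup_{f\in\cF}\frac{|\sum_{t\in\mathcal I}f(z_t)'\xi_t^{(q)}|}{(\sum_{t\in\mathcal I}\|f(z_t)\|^2)^{1/2}}.
\]
Given $(z_t)_{t\in\mathcal I}$, this is a $1$-Lipschitz function of a standard Gaussian vector, with mean at most $w=w(\cF)$. Hence $P(Y_{q,\mathcal I}>w+s)\le e^{-s^2/2}$. Integrating gives $\E\exp\{(Y_{q,\mathcal I}-w)_+^2/4\}\le2$.

Put $V_q^2=(2q)^{-1}\sum_{\mathcal I}(Y_{q,\mathcal I}-w)_+^2$ and $V=\tau^{-1}\sum_q\sqrt{2q\mu_q}\,V_q$. By the Cauchy--Schwarz and Minkowski inequalities,
\[
|\langle\eps,f(z)\rangle|\le\sum_q\sqrt{\mu_q}\Big(\sum_{\mathcal I}Y_{q,\mathcal I}^2\Big)^{1/2}\|f(z)\|\le\tau(w+V)\|f(z)\|.
\]
The variable $V^2$ is at most a convex combination of the $(Y_{q,\mathcal I}-w)_+^2$. So Jensen's inequality gives $\E e^{V^2/4}\le2$, whatever the dependence among the classes. Markov's inequality finishes the proof.

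\emph{Part (iii).} The weights $a_q=2q\sqrt{\mu_q}/\bar\tau$ sum to one, so
\[
\sigma\langle\eps,f(z)\rangle-\|f(z)\|^2=\sum_qa_q\sum_{\mathcal I}\sum_{t\in\mathcal I}\Big\{\frac\sigma{a_q}f(z_t)'\xi_t^{(q)}-\|f(z_t)\|^2\Big\}.
\]
By (i), the expected supremum is at most $\sum_qa_q\,2q\,\cG(\bar\tau\sigma/(2q))$. The function $\cG$ is convex and $\cG(0)=0$, so this is at most $\cG(\bar\tau\sigma)$. \qed

\medskip
\emph{Proof of Corollary~\ref{lse}.} The matrices $\Sigma^{1/2}(\hat\Phi-\Psi)$ lie in $L^2$ polynomial families in $2m$ variables. Apply Theorem~\ref{decouple}(ii) and \eqref{width} to each, with $u+2\log L$ in place of $u$. This gives $|\langle e,(\hat\Phi-\Psi)z\rangle|\le\zeta\|(\hat\Phi-\Psi)z\|$, where
\[
\zeta=C\tau\sqrt{\|\Sigma\|_s\{m\log(2D)+\log L+u\}}.
\]
Let $a=\|(\hat\Phi-\Phi)z\|$ and $b=\|(\Psi-\Phi)z\|$. Comparing the two sums of squares gives $a^2-b^2\le2\zeta(a+b)$. Hence $a\le b+2\zeta$. \qed

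\subsection{Proof of Theorem~\ref{threshold}}

\emph{Part (i).} Index the entries as $\cX_t[\alpha,j,\beta]$, where $\alpha\in[d_1]$, $j\in[d_2]$, and $\beta$ collects the remaining modes. Let $A_2^{(ir)}$ have a one in position $(1,r)$ and zeros elsewhere, and let $A_k^{(ir)}=I$ for $k\ge3$.

Fitting the slice $j=1$ is then a linear regression with coefficients $A_1^{(ir)}$. Its regressor matrix has entry $\cX_{t-i}[\alpha,r,\beta]$ in row $(i,r,\alpha)$ and column $(t,\beta)$. There are $Rd_1$ rows and $Td/(d_1d_2)\le Rd_1$ columns.

This matrix has full column rank for almost every data set, provided that it does for one. Take $\cX_s[\alpha,r,\beta]=1/(s+\theta_{\alpha r}+\tilde\theta_\beta)$, where all the $\theta_{\alpha r}$ and $\tilde\theta_\beta$ exceed $p$ and have distinct fractional parts. The result is a Cauchy matrix with distinct row nodes $\theta_{\alpha r}-i$ and distinct column nodes $t+\tilde\theta_\beta$. All its minors are nonzero.

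The residuals on the slice can therefore be made zero. Take $S_2=\mathrm{diag}(s,1,\dots,1)$ and all other $S_k=I$. The quadratic term of $\ell$ does not depend on $s$, so $\ell\to\infty$ as $s\to0$.

\emph{Part (ii).} Let $\mathcal I=\{t\in[T]:t\equiv1\bmod(p+1)\}$. No response $x_t$ with $t\in\mathcal I$ occurs among the regressors $(z_t)_{t\in\mathcal I}$. Fix all the other observations, fix $k$, and let $s=\prod_{l\ne k}s_l$.

Let $\mathcal B$ be the set of $(x_t)_{t\in\mathcal I}$ such that $\Pi x_t=\Pi\Psi z_t$ for all $t\in\mathcal I$, for some $\Pi$ of type $k$ and some $\Psi\in\cM(\bR)$. If $\Pi_k=uu'$, the factor $A_k^{(ir)}$ enters $\Pi\Psi$ only through $u'A_k^{(ir)}$. So the pairs $(\Pi,\Pi\Psi)$ form a semialgebraic set of dimension at most $(R+1)m_k$. Each pair imposes $|\mathcal I|s$ independent affine conditions. By \eqref{count} and the hypothesis,
\[
|\mathcal I|s\ge\frac T{p+1}(2K)^{1-K}\frac d{d_k}>2KT_*\frac d{d_k}\ge(R+1)m_k.
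\]
Thus $\mathcal B$ is semialgebraic of positive codimension. A semialgebraic set and its closure have the same dimension (Bochnak et al., 1998, Section 2.8), so the closure of $\mathcal B$ is a null set.

Subtracting $\Pi(x_t-\Psi z_t)$ from each $x_t$, $t\in\mathcal I$, gives a point of $\mathcal B$. So $\|\Pi(x-\Psi z)\|$ is at least the distance from $(x_t)_{t\in\mathcal I}$ to $\mathcal B$. By Fubini's theorem, almost every data set satisfies \eqref{slice} with some $c_0>0$. Now apply Lemma~\ref{coercive}(i). \qed

\subsection{Proof of Theorem~\ref{kl}}

Since $\Sigma$ is separable, the transformation $x_t\mapsto\Sigma^{-1/2}x_t$ maps $\cM(\bR)\times\cS$ onto itself. It shifts $\ell$ by a constant, and it preserves \eqref{grad}, $\tau$ and all the losses. From now on we assume $\Sigma=I$. It suffices to obtain failure probability $Ce^{-\nu d_1}$, because $\nu$ can then be multiplied by a constant.

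For a point $(\Psi,S)$ write
\[
W=S^{-1},\qquad\Delta=\Psi-\Phi,\qquad\Lambda=2\{\ell(\Phi,I)-\ell(\Psi,S)\}.
\]

\begin{lemma}\label{main}
Let $\Phi\in\cM(\bR)$ and $T\ge C_0\nu\tau^2T_*$, with $C_0=C_0(K)$ large. With probability at least $1-Ce^{-\nu d_1}$, condition \eqref{slice} holds with $c_0=(2K)^{1-K}/4$. Moreover, every point satisfying \eqref{grad} and $\Lambda\le Td/2$ has
\begin{equation}\label{key}
\frac T{4b}\|W-I\|_F^2+\frac12\|W^{1/2}\Delta z\|^2\le T\KL(\Psi,S)\le\Lambda+C\nu\tau^2Rd_1^2.
\end{equation}
Here $b$ is the constant of Lemma~\ref{coercive}, and $C$ does not depend on $C_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: slices.} Let $\Pi$ be of type $k$. The $i$-th block of $\Pi\Delta$ is a sum of $2R_i$ Kronecker products whose $k$-th factors have rank at most one. These matrices lie in a polynomial family of degree $K+1$ in at most $4Rm_k$ variables. By Theorem~\ref{decouple}(ii) with $u=\nu m_k$, and \eqref{width},
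\[
|\langle\eps,\Pi\Delta z\rangle|\le\zeta_k\|\Pi\Delta z\|,\qquad\zeta_k^2=C\nu\tau^2Rm_k,
\]
for all $\Pi$ and $\Psi$. Lemma~\ref{quad} gives $\|\Pi\eps\|^2\ge\frac12T\tr\Pi-C\nu m_k$ for all $\Pi$. Completing the square,
\[
\|\Pi(\eps-\Delta z)\|^2\ge\|\Pi\eps\|^2-\zeta_k^2\ge\tfrac12T\tr\Pi-C\nu\tau^2Rm_k.
\]
By \eqref{count}, this is at least $\frac14T\tr\Pi$ when $C_0$ is large. This proves \eqref{slice}.

\emph{Step 2: the precision is bounded.} Lemma~\ref{quad} with $\cH=\{I\}$ gives $\|\eps\|^2\le3Td/2$. If $\Lambda\le Td/2$, then $-2\ell(\Psi,S)=\|\eps\|^2+\Lambda\le2Td$. So $\|W\|_s\le b$ by Lemma~\ref{coercive}(ii).

\emph{Step 3: the error bound.} Let $\omega_j$ be the eigenvalues of $W$, and let $\phi(\omega)=\omega-1-\log\omega$. Then
\[
T\KL(\Psi,S)=\frac T2\sum_j\phi(\omega_j)+\frac12\|W^{1/2}\Delta z\|^2.
\]
Since $\phi(\omega)\ge(\omega-1)^2/(2b)$ on $(0,b]$, the first inequality in \eqref{key} follows. With $Z$ as in Lemma~\ref{quad} for $y=\eps$, direct expansion gives
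\[
\Lambda=2T\KL(\Psi,S)+Z(W-I)-2\langle\eps,W\Delta z\rangle.
\]
By Lemma~\ref{quad}, uniformly over $W\in\cS$ with $\|W\|_s\le b$,
\[
|Z(W-I)|\le\frac T{4b}\|W-I\|_F^2+C\nu d_1^2.
\]
Next, $W\Delta\in\cM(2\bR)$. So Theorem~\ref{decouple}(ii) gives, with $\zeta^2=C\nu\tau^2Rd_1^2$,
\[
2|\langle\eps,W\Delta z\rangle|\le2\zeta\sqrt b\,\|W^{1/2}\Delta z\|\le\tfrac12\|W^{1/2}\Delta z\|^2+2b\zeta^2.
\]
By the first inequality in \eqref{key}, these two error terms sum to at most $T\KL(\Psi,S)+C\nu\tau^2Rd_1^2$. This proves the second inequality.
\end{proof}

On the event of Lemma~\ref{main}, an approximate MLE exists by Lemma~\ref{coercive}(i). Every approximate MLE has $\Lambda\le2\le Td/2$, so \eqref{key} proves Theorem~\ref{kl}. \qed

\subsection{Proof of Theorem~\ref{coef}}

Constants may now depend on $K,p,B,\rho$. In particular $\tau\le C$. On the unit circle, the polynomial $I-\sum_i\Phi_i\lambda^i$ has norm at most $1+pB$, and its inverse $\sum_jJ'F^jJ\lambda^j$ has norm at most $B/(1-\rho)$. So the spectral density is bounded above and below. Hence every stretch of the series has joint covariance between $\kappa^{-1}I$ and $\kappa I$, for a constant $\kappa$. The joint covariance of $z$ has norm at most $p\kappa$.

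For a unit vector $u\in\mathbb R^{d_k}$, let $U_{k,u}$ be the Kronecker product with $uu'$ in mode $k$ and identities elsewhere.

\begin{lemma}\label{stationary}
Let Assumption~\ref{stable} and the conditions of Lemma~\ref{main} hold, with $C_0=C_0(K,p,B,\rho)$ large. The following hold with probability at least $1-Ce^{-\nu d_1}$, with $c,C$ independent of $C_0$.
\begin{enumerate}
\item[(i)] Every point satisfying \eqref{grad} and $\Lambda\le cTd/d_2$ has
\[
\|\Delta z\|^2\le C(\Lambda_++\nu Rd_1^2),\qquad\sup_u\|U_{1,u}\Psi z\|^2\le CTd/d_1.
\]
\item[(ii)] If also $T\ge C_0\nu Rd_1$, then $\|\Delta z\|^2\ge cT\|\Delta\|_F^2$ for all $\Psi\in\cM(\bR)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\nu\tau^2Rd_1^2\le Td/(C_0d_2)$. For small $c$ and large $C_0$, \eqref{key} therefore gives $\|W-I\|_F^2\le d/(4d_2)$.

Write $W=W_K\otimes\cdots\otimes W_1$. If $k\ge2$ and $\omega$ is an eigenvalue of $W_k$, then $\|\omega W_{-k}-I\|_F^2\le d/(4d_k)$. Taking traces gives $|\omega(d_k/d)\tr W_{-k}-1|\le\frac12$. So $W_k$ has condition number at most $3$. We may thus scale the factors so that $I\preceq W_{-1}\preceq3^{K-1}I$. The two parts of \eqref{grad} give
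\[
\frac{Td}{d_1}W_1^{-1}+\sum_t\hat X_{t(1)}W_{-1}\hat X_{t(1)}'=\sum_tX_{t(1)}W_{-1}X_{t(1)}'\preceq C\frac{Td}{d_1}I.
\]
The last step is Lemma~\ref{quad} for $y=x$ and $\cH=\{U_{1,u}\}$. This proves the second claim. It also shows that $W\succeq cI$, so the first claim follows from \eqref{key}.

(ii) Each row of $\Delta$ consists of $p$ blocks, and the $i$-th block is a sum of $2R_i$ Kronecker products of vectors. Such vectors form a cone, which is the image of a polynomial map of degree $K$ in at most $2KRd_1$ variables. Apply Lemma~\ref{quad} with $y=z$ to the matrices $aa'$, where $a$ is a unit vector in this cone. We get
\[
\sum_t(a'z_t)^2\ge\frac T{2\kappa}-C\nu Rd_1\ge\frac T{4\kappa}.
\]
Rescale, and sum over the rows of $\Delta$.
\end{proof}

Since $T_*\le Rd_1$ and an approximate MLE has $\Lambda\le2$, case (a) follows from the two parts of the lemma.

For case (b), let $(\Psi,S)$ be an approximate MLE. Put $y=\Phi z$ and $G=\Psi\Phi^{-1}=G_K\otimes\cdots\otimes G_1$. The joint covariance of $y$ lies between $cI$ and $CI$. By Lemma~\ref{quad} and \eqref{count}, for all $k$, all $\Pi$ of type $k$ and all $u$,
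\begin{equation}\label{ybounds}
\|\Pi y\|^2\ge cTd/d_k,\qquad\|U_{k,u}y\|^2\le CTd/d_k.
\end{equation}
In particular $\|y\|^2\le CTd$. We also have
\begin{equation}\label{Gbounds}
\|(G-I)y\|^2\le C\nu d_1^2,\qquad\|U_{k,u}Gy\|^2\le CTd/d_k.
\end{equation}
The first bound, and the second for $k=1$, are Lemma~\ref{stationary}(i). For $k\ge2$, the second follows from the first and \eqref{ybounds}, because $\nu d_1^2\le Td/d_k$.

We next show that $G$ is bounded. Let $\sigma_k$ be the $s_k$-th largest singular value of $G_k$, and let $\gamma=\prod_k\sigma_k$. Let $P_k$ project onto the last $d_k-s_k+1$ left singular vectors of $G_k$, and let $P=P_K\otimes\cdots\otimes P_1$. Then $\|PG\|_s=\gamma$. Since $d_k-s_k+1\ge\max\{s_k,d_k/2\}$, the projection $P$ dominates a sum of at least $d_1/2$ projections of type $1$. Therefore
\[
c\sqrt{Td}\le\|Py\|\le\gamma\|y\|+\|(G-I)y\|.
\]
When the constant in (b) is large, this forces $\gamma\ge c$.

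Now let $u$ be a leading left singular vector of $G_k$. Then $G'U_{k,u}G\succeq(\gamma\|G_k\|_s/\sigma_k)^2\Pi$ for some $\Pi$ of type $k$. By \eqref{ybounds} and \eqref{Gbounds}, $\|G_k\|_s/\sigma_k\le C/\gamma$. Hence $\|G\|_s\le\gamma(C/\gamma)^K\le b'$ for a constant $b'$.

Finally, apply Lemma~\ref{quad} to $H=(G-I)'(G-I)$, over all Kronecker products $G$ with $\|G\|_s\le b'$. Here $\|H\|_F\le(b'+1)\|G-I\|_F$ and $\E\langle y,Hy\rangle\ge cT\|G-I\|_F^2$. With $\alpha$ small, the lemma gives
\[
\|(G-I)y\|^2\ge cT\|G-I\|_F^2-C\nu d_1^2.
\]
Together with \eqref{Gbounds} and $\|\Delta\|_F\le B\|G-I\|_F$, this is the stated rate.

We have also shown that all approximate MLEs have $\|\Psi\|_s\le Bb'$ and $cI\preceq W\preceq bI$. The set of single Kronecker products is closed. So a maximizing sequence of approximate MLEs has a subsequence that converges to an exact MLE. \qed

\subsection{Proof of Proposition~\ref{lower}}

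Let $\Phi_i^0=I/(4p)$ if $R_i\ge1$, and $\Phi_i^0=0$ otherwise. Let $P$ be the cyclic shift on $\mathbb R^{d_2}$. Consider
\[
\Phi_i=\Phi_i^0+a\sum_{r=1}^{R_i}I\otimes\cdots\otimes I\otimes P^{r-1}\otimes V_{ir},\qquad a^2=\frac{c_2d_1}{Td},
\]
where the $V_{ir}$ are $d_1\times d_1$ sign matrices with $\|V_{ir}\|_s\le C\sqrt{d_1}$. For a large absolute $C$, at least half of all sign matrices qualify. The matrix $\Phi_i^0$ merges with the term $r=1$, so $\Phi\in\cM(\bR)$.

Since $Td\ge R^2d_1^2$, we have $\sum_i\|\Phi_i-\Phi_i^0\|_s\le C\sqrt{c_2}\le1/8$ for small $c_2$. Hence $\sum_i\|\Phi_i\|_s\le1/2$, which gives $\|F^j\|_s\le\sqrt p\,2^{-\lfloor j/p\rfloor}$. If $p=1$, then also $\|\Phi_1^{-1}\|_s\le8$.

Let $M=Rd_1^2\ge4R$. At least $2^{M-R}$ sign arrays qualify. By Hoeffding's inequality, a Hamming ball of radius $M/8$ contains at most $2^Me^{-9M/32}$ arrays. A greedy choice therefore gives $N\ge e^{M/10}$ arrays at mutual Hamming distances above $M/8$, and in particular $N\ge2$. The matrices $P^{r-1}$ have disjoint supports. So the resulting coefficients have $\|\Phi-\Phi^0\|_F^2=c_2M/T$, and their mutual squared distances are at least $c_2M/(2T)$.

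Under each of these coefficients and under $\Phi^0$, the stationary covariance of the $T+p$ observations has its eigenvalues in $[4/9,4]$. The divergence $D_{\rm KL}(P_\Phi\|P_{\Phi^0})$ is thus at most a constant times the squared Frobenius distance between the two covariances. By Parseval's identity, this squared distance is at most $C(T+p)$ times the largest squared Frobenius distance between the spectral densities. The resolvent identity bounds the latter by $Cp\|\Phi-\Phi^0\|_F^2$. Hence
\[
D_{\rm KL}(P_\Phi\|P_{\Phi^0})\le Cp^2c_2M\le\tfrac1{16}\log N
\]
for small $c_2=c_2(p)$.

Theorem 2.5 of Tsybakov (2009) states that, for $N+1\ge3$ hypotheses at mutual distances at least $2s$ with this divergence bound, every estimator errs by at least $s$ under one of them, with probability at least an absolute constant. Take $4s^2=c_2M/(2T)$. \qed

\subsection{Proof of Theorem~\ref{select}}

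Put $\lambda=2dTg$. Choose $\nu\to\infty$ so slowly that $\nu d_1=o(T)$ and $\nu d_1^2=o(\lambda)$. Apply Lemmas~\ref{main} and~\ref{stationary} to the class with all K-ranks equal to $R_{\max}$. Their events have probability tending to one.

Let $\Lambda(\tilde\bR)$ be the infimum of $\Lambda$ over $\cM(\tilde\bR)\times\cS$. By Lemma~\ref{coercive}(i), it can be computed over the points that satisfy \eqref{grad}. Up to a term common to all candidates,
\[
2dT\ic(\tilde\bR)=\Lambda(\tilde\bR)+\lambda\sum_i\tilde R_i.
\]

\textbf{Case 1}: $\tilde R_i\ge R_i$ for all $i$. The class contains the truth, and $\KL\ge0$. So \eqref{key} gives $-C\nu d_1^2\le\Lambda(\tilde\bR)\le0$. Thus $\Lambda(\tilde\bR)=o(\lambda)$.

\textbf{Case 2}: $\tilde R_i<R_i$ for some $i$. Every point of the class has $\|\Delta\|_F\ge\vartheta$. By Lemma~\ref{stationary}, a point satisfying \eqref{grad} has either $\Lambda>cTd/d_2$ or $T\vartheta^2\le C(\Lambda_++\nu d_1^2)$. By hypothesis $\lambda=o(T\min\{\vartheta^2,d/d_2\})$. Hence $\Lambda(\tilde\bR)/\lambda\to\infty$.

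For large $T$, every candidate in Case 2 therefore has a larger criterion than every candidate in Case 1. Within Case 1, a candidate with fewer terms has a smaller criterion. So both the joint and the separate procedure return $\bR$. \qed

\end{document}
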